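# THE FLAT HISTOGRAM WANG-LANDAU ALGORITHM IN GENERAL STATE SPACES: CONSISTENCY, SATURATION AND RATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wang-Landau algorithm lowers its step-size from $\gamma_k$ to $\gamma_{k+1}$ when its histogram is flat up to a tolerance $c_k$. We characterize the consistent schedules among the nonincreasing ones with $\gamma_k\log(1/c_k)\to0$. The kernels are assumed to be geometrically ergodic and Lipschitz in the weights, and to satisfy nondegeneracy and stability conditions that we check for several standard samplers. The weights then converge to the correct values with probability one if $\gamma_k\log k\to0$ and either $\sum\gamma_k=\infty$ or $c_k\to0$, and with probability zero otherwise. Thus the original halving rule has an almost surely wrong limit when the tolerance is fixed, and is consistent when the tolerance decreases polynomially. In a second part we take $\gamma_k\sim g/k$ and a fixed tolerance, and add a regeneration condition. The rate then depends on $\mu=g\bar L/d$, where $d$ is the number of strata and $\bar L$ is the mean time that the ideal chain needs to flatten its histogram. The error is $n^{-\mu+o(1)}$ if $\mu<1/2$, and central limit theorems with explicit variances hold if $\mu>1/2$.

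*Key words and phrases:* Adaptive MCMC, central limit theorem, error saturation, flat histogram, multicanonical sampling, stochastic approximation, Wang-Landau algorithm.

## 1. Introduction

A Markov chain moves slowly when it has to cross regions of low probability. The multicanonical method of Berg and Neuhaus (1992) addresses this by cutting the state space into $d$ strata and re-weighting the target so that all strata are equally likely. The weights required are the unknown probabilities $\theta^*(i)$ of the strata. Wang and Landau (2001) proposed to learn them during the run. Each visit to a stratum multiplies its weight by $1+\gamma_k$, and $k$ is increased whenever the histogram of visits has become flat up to a tolerance $c$. In their version, $\log(1+\gamma_k)$ is halved at each such time.

Atchadé and Liu (2010) formulated the algorithm in general state spaces. Their main theorem gives consistency and a strong law of large numbers when $\gamma_k=O(1/k)$ and $\sum\gamma_k=\infty$. It applies on the paths along which the numbers of visits to the strata stay within a bounded distance of each other. They left open the case of summable step-sizes, stability on unbounded spaces, and the effect of $c$ on rates and asymptotic variances.

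Much of the related theory dispenses with the flat histogram rule. Liang, Liu and Carroll (2007) use deterministic step-sizes and truncations. Fort et al. (2015) prove convergence and a central limit theorem without truncations, for deterministic step-sizes, a target density bounded above and below, and a proposal density bounded below. Fort et al. (2017) allow, in the same setting, square-summable random step-sizes dominated by a deterministic null sequence. The flat histogram rule does not in general provide such a bound. For that rule, Jacob and Ryder (2014) show that flatness is reached in finite time on compact spaces.

In Physics, the error of the halving rule has long been seen to saturate (Yan and de Pablo (2003)). Belardinelli and Pereyra (2007) explain this by the finiteness of the total adaptation. Their argument does not control the times between reductions of the step-size, nor prove that the random limit misses its target.

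The objective of this paper is to analyze the flat histogram algorithm itself, with a tolerance $c_k$ that may decrease. Under ergodicity and Lipschitz assumptions like those of Atchadé and Liu, we prove convergence on all paths with bounded log-weights, assuming of the schedule only that it is monotone and $\gamma_k\log(k/c_k)\to0$ (Theorem 4.1). The limit is $\theta^*$ if $\sum\gamma_k=\infty$ or $c_k\to0$. Under a nondegeneracy condition we prove a converse (Theorem 4.2). It also shows that the paths considered by Atchadé and Liu form a null set, so that their stability hypothesis has to be replaced. Theorem 4.3 gives conditions under which the log-weights are bounded, and the three results combine into a zero-one law (Corollary 4.1). Finally, for $\gamma_k\sim g/k$ and under a regeneration condition, Theorem 4.4 shows how the rate and the variances depend on $c$.

The proofs use Poisson equations as in Andrieu and Moulines (2006), and the differential equation method of Kushner and Clark (1978). The scale $1/\log k$ is familiar from Benaïm (1999) and from the law of Erdős and Rényi (1970). Our nonconvergence argument is in the spirit of Pemantle (1990). The stability proof develops the observation of Jacob and Ryder (2014) that heavy strata are easy to leave and hard to enter.

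The algorithm is described in Section 2 and some samplers in Section 3. The results are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. The Wang-Landau Algorithm

Let $\pi$ be a probability measure on a countably generated space $(\mathcal X,\mathcal B)$, partitioned into strata $\mathcal X_1,\dots,\mathcal X_d$, $d\ge2$. Write $I(x)=i$ for $x\in\mathcal X_i$. Assume that $\theta^*(i)=\pi(\mathcal X_i)>0$, and put $\pi_i=\pi(\cdot\mid\mathcal X_i)$. Let $\Theta$ be the set of probability vectors in $(0,1)^d$. For $\theta\in\Theta$, let $P_\theta$ be a transition kernel with invariant distribution

$$\pi_\theta\propto\sum_{i=1}^d\frac{\theta^*(i)}{\theta(i)}\,\pi_i .$$

We write $\pi^*$ and $P^*$ when $\theta=\theta^*$. Throughout, $\gamma_k>0$ and $c_k\in(0,1)$ are deterministic and nonincreasing, and $c_\infty=\lim c_k$.

**Algorithm 2.1.** *Fix $X_0\in\mathcal X$ and $\theta_0\in\Theta$, and set $a_0=\kappa_0=0$. At time $n$, with $k=a_n$:*

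(i) *draw $X_{n+1}\sim P_{\theta_n}(X_n,\cdot)$;*

(ii) *define $\theta_{n+1}\in\Theta$ by $\theta_{n+1}(i)\propto\theta_n(i)(1+\gamma_k\mathbf 1\{I(X_{n+1})=i\})$;*

(iii) *if the proportion of $X_{\kappa_k+1},\dots,X_{n+1}$ in every stratum is within $c_k/d$ of $1/d$, set $\kappa_{k+1}=n+1$ and $a_{n+1}=k+1$; otherwise set $a_{n+1}=k$.*

The steps from $\kappa_k$ to $\kappa_{k+1}$ form *stage $k$*, of length $L_k=\kappa_{k+1}-\kappa_k$. A completed stage visits every stratum, so $L_k\ge d$. For $c_k\equiv c$ this is Algorithm 2.2 of Atchadé and Liu (2010). The *halving rule* is $\log(1+\gamma_k)=2^{-k}$.

## 3. Some Applications

### 3.1. Multicanonical sampling

Let $Q$ be a proposal kernel with Hastings ratio $\varrho(x,y)$ for $\pi$. The kernel $P_\theta$ accepts a proposal with probability $\min\{1,\varrho(x,y)\theta(I(x))/\theta(I(y))\}$. Put $M(x,dy)=\min\{1,\varrho(x,y)\}Q(x,dy)$. We consider four cases.

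**(M1)** $\mathcal X$ is finite, $\pi>0$, and $M$ is irreducible. This is the setting of Wang and Landau, local moves included.

**(M2)** $\varrho$ is bounded, and $M(x,\cdot)\ge\beta\nu$ for all $x$, where $\beta>0$ and $\nu$ charges every stratum. This includes the settings of Jacob and Ryder (2014) and Fort et al. (2015).

**(M3)** $Q$ is an independence proposal, and $\omega=d\pi/dQ$ is positive and bounded.

**(M4)** $\mathcal X=\mathbb R^p$ and $\pi$ has a positive continuous density. The proposal is a symmetric random walk whose increment density has bounded support and is bounded below near $0$. Each stratum has an interior point, and all strata but one are bounded. The Metropolis kernel $P$ for $\pi$ satisfies $PV\le\lambda V+b$ with $\lambda<1$, for a continuous $V\ge1$ that tends to infinity.

### 3.2. Simulated tempering

Here $\mathcal X=\mathcal Y\times\{1,\dots,d\}$, and $\pi$ has a positive density $\varphi_j(y)$ at $(y,j)$. From $(y,i)$, the kernel $P_\theta$ draws $j$ with probability proportional to $\varphi_j(y)/\theta(j)$. It then moves $y$ by a kernel $P^{[j]}$ that preserves $\varphi_j$.

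**(T)** There are $V\ge1$, $\lambda<1$, $b<\infty$ and probability measures $\nu_j$ with $P^{[j]}V\le\lambda V+b$ for all $j$. On each sublevel set of $V$, the ratios $\varphi_i/\varphi_j$ are bounded and $P^{[j]}(y,\cdot)\ge\beta\nu_j$ for some $\beta>0$.

## 4. Some Theoretical Results

### 4.1. Ergodicity

For $W\ge1$, let $|f|_W=\sup|f|/W$ and $L_W=\{f:|f|_W<\infty\}$, and let $\|\cdot\|_W$ be the associated operator norm. Put $\bar P_\theta=(\mathrm{Id}+P_\theta)/2$.

**(A1)** There is a measurable $V:\mathcal X\to[1,\infty)$ such that, for each compact $K\subset\Theta$, there are $\lambda,\rho\in(0,1)$ and $b,C\in(0,\infty)$ with
$$P_\theta V\le\lambda V+b,\qquad\|\bar P_\theta^n-\pi_\theta\|_V\le C\rho^n,\qquad\theta\in K,\ n\ge0 .$$

**(A2)** For each compact $K\subset\Theta$ and $\alpha\in[0,1]$, there is $C$ with $\|P_\theta-P_{\theta'}\|_{V^\alpha}\le C|\theta-\theta'|$ on $K$.

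**(A3)** $\gamma_k\log(k/c_k)\to0$.

Atchadé and Liu work with the geometric bound for $P_\theta$ itself. The bound for $\bar P_\theta$ is weaker, and allows periodic chains. The event on which the log-weights are bounded is
$$\mathcal S=\Big\{\inf_n\min_i\theta_n(i)>0\Big\}.$$

**Theorem 4.1.** *Let* (A1–3) *hold. Almost surely on $\mathcal S$:*

(i) *every stage ends, and $\theta_n$ converges to some $\theta_\infty\in\Theta$ with $\max_i|d\,\pi_{\theta_\infty}(\mathcal X_i)-1|\le c_\infty$;*

(ii) *$\theta_\infty=\theta^*$ if $\sum\gamma_k=\infty$ or $c_\infty=0$;*

(iii) *for any given $f\in L_{V^\alpha}$ with $\alpha<1$, $n^{-1}\sum_{m=1}^nf(X_m)\to\pi_{\theta_\infty}(f)$.*

**Proof.** See Section 6.2.

If the differences between visit counts are bounded along a path, summation by parts shows that the path is in $\mathcal S$. Hence this result contains Theorem 4.1 of Atchadé and Liu (2010). By (i), each ratio $\theta_\infty(i)/\theta^*(i)$ lies between $(1-c_\infty)/(1+c_\infty)$ and its inverse. By (iii), the average of $f(X_1),\dots,f(X_n)$ with weights proportional to $\theta_n(I(X_m))$ converges to $\pi(f)$, even when $\theta_\infty\ne\theta^*$.

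### 4.2. Saturation of the error

For a converse we must exclude kernels that, for instance, cycle through the strata deterministically.

**(A4)** There is a set $D$, disjoint from at least one stratum, such that $\pi^*(D)>0$, $\sup_DV<\infty$ and $\inf_{x\in D}P^*(x,D)>0$.

**Theorem 4.2.** *Let* (A1), (A2) *and* (A4) *hold.*

(i) *If $\limsup\gamma_k\log k>0$, then $\Pr(\theta_n\to\theta^*)=0$.*

(ii) *If $\sum\gamma_k<\infty$ and $c_\infty>0$, then $\Pr(\theta_n\to\theta^*)=0$.*

(iii) *Almost surely on $\{\theta_n\to\theta^*\}$, the largest difference between the visit counts of two strata is unbounded.*

**Proof.** See Section 6.3.

**Remark 4.1.** Under the step-size conditions of Atchadé and Liu, $\theta_n\to\theta^*$ on the paths that they call stable. By (iii), these paths have probability zero under (A4). Their Theorem 4.2, which asserts that almost all paths are stable under either of two conditions, therefore fails as stated. Indeed, the exact sampler $P_\theta(x,\cdot)=\pi_\theta$ satisfies its condition (b), as well as (A1), (A2) and (A4). Part (iii) agrees with the growth of the histogram fluctuations predicted by Zhou and Bhatt (2005).

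### 4.3. Stability

The following conditions concern all of $\Theta$.

**(B1)** There are $\lambda<1$ and $b<\infty$ with $P_\theta V\le\lambda V+b$ for all $\theta$.

**(B2)** For each $r$, $\sup\{P_\theta(x,\mathcal X_j):V(x)\le r,\ \theta(j)\ge t\,\theta(I(x))\}\to0$ as $t\to\infty$.

**(B3)** One of the following holds.

(a) There is a sub-Markov kernel $M$ with $P_\theta(x,dy)\ge\min\{1,\theta(I(x))/\theta(I(y))\}M(x,dy)$ for all $\theta$. For each $r$ there is $N$ with $\inf_{V(x)\le r}\min_j\sum_{t=1}^NM^t(x,\mathcal X_j)>0$.

(b) For each $r$, $\inf\{P_\theta(x,\mathcal X_j):V(x)\le r,\ \theta(j)=\min_i\theta(i)\}>0$.

**Theorem 4.3.** *Under* (B1–3), *every stage ends almost surely. If* (A3) *also holds, then $\Pr(\mathcal S)=1$.*

**Proof.** See Section 6.4.

Theorems 4.1–4.3 together give the following zero-one law.

**Corollary 4.1.** *Let* (A1), (A2), (A4) *and* (B1–3) *hold. Suppose that $c_\infty>0$ or $\gamma_k\log(1/c_k)\to0$. Then $\Pr(\theta_n\to\theta^*)=1$ if*
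$$\gamma_k\log k\to0\qquad\text{and}\qquad\Big(\sum_k\gamma_k=\infty\ \text{ or }\ c_k\to0\Big),$$
*and $\Pr(\theta_n\to\theta^*)=0$ otherwise.*

Under these assumptions, the halving rule with a fixed tolerance converges to a limit that is almost surely different from $\theta^*$, even if $\theta_0=\theta^*$. The same rule with $c_k=1/(k+2)$ is consistent.

### 4.4. Rates of convergence

We now fix $c_k\equiv c$ and strengthen (A4).

**(A5)** Each stratum $\mathcal X_i$ contains a set $D_i$ with the properties in (A4). For one of them, labelled $D_d$, there are $\beta>0$ and a probability measure $\nu$ on $D_d$ with $P^*(x,\cdot)\ge\beta\nu$ for $x\in D_d$.

The *ideal chain* is the Markov chain with kernel $P^*$, cut into stages by rule (iii) of Algorithm 2.1.

**Proposition 4.1.** *Under* (A1), (A2) *and* (A5), *there is a constant $\bar L(c)\in[d,\infty)$ such that $\kappa_k/k\to\bar L(c)$ almost surely for the ideal chain, from any starting point. The same limit holds for Algorithm 2.1, almost surely on $\{\theta_n\to\theta^*\}$. Moreover, $\bar L(c)\to\infty$ as $c\to0$.*

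**Proof.** See Section 6.5.

Along the ideal chain, let $\sigma^2(f)$ be the asymptotic variance of $f$, and let $\Sigma$ be the asymptotic covariance matrix of the indicators of the strata. Put $J=\operatorname{diag}(\theta^*)-\theta^*\theta^{*\top}$ and $f_0(x)=\pi_{I(x)}(f)$.

**Theorem 4.4.** *Let* (A1), (A2) *and* (A5) *hold, with $c_k\equiv c$ and $k\gamma_k\to g\in(0,\infty)$. Assume that $\Pr(\mathcal S)=1$, and put $\mu=g\bar L(c)/d$.*

(i) *If $\mu<1/2$, then $\log|\theta_n-\theta^*|/\log n\to-\mu$ almost surely.*

(ii) *If $\mu>1/2$, then*
$$\sqrt n\,(\theta_n-\theta^*)\Rightarrow N\Big(0,\ \frac{\mu^2}{2\mu-1}\,d^2J\Sigma J\Big),$$
*and, for $f\in L_{V^\alpha}$ with $\alpha<1/2$,*
$$\frac1{\sqrt n}\sum_{m=1}^n\big(f(X_m)-\pi^*(f)\big)\Rightarrow N\Big(0,\ \sigma^2(f-f_0)+\frac{\sigma^2(f_0)}{2\mu-1}\Big).$$

**Proof.** See Section 6.6.

The first covariance is the one that Fort et al. (2015) find for the deterministic steps $d\mu/n$. It is smallest when $g=d/\bar L(c)$. Since $\bar L(c)\ge d$, every $g>1/2$ gives the rate $n^{-1/2}$, whatever $c$ and $d$ may be. A very small tolerance inflates the variance of the weights, while it reduces that of the ergodic averages.

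**Example 1.** Take $d=2$ and the exact sampler. A stage of the ideal chain lasts until a simple random walk $S_t$ satisfies $|S_t|\le ct$. Given $S_1=1$, its length $L$ satisfies $c(L-1)-1<S_L\le cL$, and $\mathrm E S_L=1$ by Wald's identity. Thus $1/c\le\bar L(c)<1+2/c$. With $g=1$, the variance of the weights is at least $1/(4c)$ times the optimal one.

### 4.5. Application to multicanonical sampling and simulated tempering

We use Harris' theorem in the form of Hairer and Mattingly (2011). A drift inequality, together with a minorization of a fixed power of the kernel on a large enough sublevel set of $V$, gives $V$-geometric ergodicity with constants depending only on those of the two inequalities.

For the kernels of Section 3.1, the inequality in (B3)(a) is immediate. On a compact subset of $\Theta$, a change from $\theta$ to $\theta'$ multiplies acceptance probabilities by $1+O(|\theta-\theta'|)$, so (A2) follows from the drift inequality.

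In cases (M1) and (M2), take $V=1$. Then (A1) and (B1–3) follow from the bound on $\varrho$ and from irreducibility or Doeblin's condition.

In case (M3), take a $Q$-integrable function $V\ge1$ of $\omega$ that tends to infinity as $\omega\to0$. We have $M(x,\cdot)\ge\pi/\sup\omega$. For every $\theta$, the chain therefore accepts a proposal in its current stratum with probability at least $\beta=\min_i\theta^*(i)/\sup\omega$. This gives $P_\theta V\le(1-\beta)V+Q(V)$. Also $P_\theta(x,\mathcal X_j)\le\theta(I(x))/(\theta(j)\omega(x))$ for $j\neq I(x)$, which gives (B2).

In case (M4), $P_\theta(x,\cdot)=P(x,\cdot)$ for $x$ outside a bounded set, which gives (B1). The ratio $\varrho$ is bounded on the proposals from a compact set. For any two balls, some power of $M$ started in the first dominates a multiple of Lebesgue measure on the second. This gives (B2), (B3) and (A1).

Under (T), (B1) is assumed. The bounds on $\varphi_i/\varphi_j$ give (B2), (B3)(b) and the minorization needed for (A1). The probabilities of the index $j$ are Lipschitz in $\theta$ on compact sets, uniformly in $y$, which gives (A2).

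For (A5), take $D_i=\mathcal X_i\cap\{V\le r\}$ with $r$ large under (M2), (M3) or (T), and a small ball under (M4). Under (M1), two neighboring states form a set $D$ as in (A4) when $d\ge3$.

**Corollary 4.2.** *Conditions* (A1), (A2) *and* (B1–3) *hold in each of the cases* (M1–4) *and* (T). *Conditions* (A4) *and* (A5) *hold in cases* (M2–4) *and* (T). *In case* (M1), (A4) *holds if $d\ge3$, and* (A5) *holds if every stratum contains a state with $P^*(x,x)>0$.*

## 5. Discussion and Open Problems

Under the assumptions of Corollary 4.1, the flat histogram algorithm has two routes to consistency. Either the step-sizes sum to infinity, or a shrinking tolerance forces the stages to last long enough to correct the weights. The original rule takes neither route, and its error saturates almost surely.

Several questions are not settled here. We do not know the weakest admissible condition on the decay of $c_k$. Some condition is needed in the extreme case, since $c_k=0$ would give $\theta_{\kappa_k}=\theta_0$ for all $k$. Theorem 4.4 does not cover $\mu=1/2$, slower step-sizes, or shrinking tolerances. It would also be useful to know the order of $\bar L(c)$ as $c\to0$ for general $d$.

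## 6. Proofs

The letter $C$ denotes a finite constant that may change from line to line, and $\mathcal F_n=\sigma(X_0,\dots,X_n)$. The martingale inequalities and limit theorems that we use can be found in Hall and Heyde (1980).

### 6.1. Preliminaries

Put $\eta_k=\log(1+\gamma_k)$ and $s_n=\eta_{a_n}$. Then $s_n$ is $\mathcal F_n$-measurable and nonincreasing, and $s_n\ge\eta_n$. We parametrize $\Theta$ by the vector $u$ obtained from $(\log(\theta(i)/\theta^*(i)))_i$ by subtracting its mean, and write $P_u$ and $\pi_u$. Let $\xi_i(x)=\mathbf 1\{I(x)=i\}-1/d$ and $h(u)=\pi_u(\xi)$, so that
$$h_i(u)=\frac{e^{-u(i)}}{\sum_je^{-u(j)}}-\frac1d .$$
With $\epsilon_n=\xi(X_{n+1})-h(u_n)$, the recursion reads
$$u_{n+1}=u_n+s_n\xi(X_{n+1})=u_n+s_nh(u_n)+s_n\epsilon_n. \tag{6.1}$$
Here $|\xi|=(1-1/d)^{1/2}$. The map $h$ is 1-Lipschitz, $h(u)=-u/d+O(|u|^2)$, and $\langle u,h(u)\rangle<0$ for $u\ne0$. Stage $k$ ends at the first $n>\kappa_k$ for which
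$$\Big\|\sum_{\kappa_k<m\le n}\xi(X_m)\Big\|_\infty\le\frac{c_k(n-\kappa_k)}d. \tag{6.2}$$

In the *$R$-clipped algorithm*, $P_u$, $\pi_u$ and $h(u)$ are evaluated at the projection of $u$ on the ball of radius $R$, while $u_n$ is still updated by (6.1). It coincides with Algorithm 2.1 as long as $|u_n|\le R$. For the clipped algorithm, (A1) and (A2) hold uniformly in $u$. In particular $\sup_n\mathrm EV(X_n)<\infty$, and $P_uV^\alpha\le\lambda^\alpha V^\alpha+b^\alpha$ for $\alpha\in(0,1]$.

For $f\in L_{V^\alpha}$, the function $\hat f_u=\frac12\sum_{t\ge0}(\bar P_u^tf-\pi_u(f))$ solves $\hat f_u-P_u\hat f_u=f-\pi_u(f)$. The maps $u\mapsto\hat f_u$ and $u\mapsto P_u\hat f_u$ are bounded and Lipschitz with values in $L_{V^\alpha}$. This is the standard estimate (6.6) of Atchadé and Liu (2010), applied to $\bar P_u$. Put $\psi_n=P_{u_n}\hat f_{u_n}(X_n)$ and $\Delta_n=\hat f_{u_n}(X_{n+1})-\psi_n$. Then $\mathrm E(\Delta_n\mid\mathcal F_n)=0$ and
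$$f(X_{n+1})-\pi_{u_n}(f)=\Delta_n+\psi_n-\psi_{n+1}+r_n,\qquad|r_n|\le Cs_nV^\alpha(X_{n+1}). \tag{6.3}$$

**Lemma 6.1.** *Consider the clipped algorithm and $0<\alpha<1$. Almost surely, $V^\alpha(X_n)=o(n^\beta)$ for every $\beta>\alpha$, and $\sum_{m\le n}V^\alpha(X_m)=O(n)$. For $f\in L_{V^\alpha}$, almost surely on $\{s_n\to0\}$,*
$$\frac1n\sum_{m<n}\big(f(X_{m+1})-\pi_{u_m}(f)\big)\to0 .$$

**Proof.** The first claim follows from the Borel-Cantelli lemma. The martingale differences $\Delta_m$ and $V^\alpha(X_{m+1})-P_{u_m}V^\alpha(X_m)$ are bounded in $L^{1/\alpha}$, so their averages tend to zero by Chow's strong law. The drift inequality now gives the second claim, and (6.3) gives the third. ∎

For a sequence $y=(y_m)$, let $[y]$ be the infimum of the $\delta>0$ for which there is $A<\infty$ with
$$\Big|\sum_{m=n}^{n'-1}y_m\Big|\le\delta(n'-n)+A\log n\qquad\text{for all }2\le n<n'.$$
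This functional is subadditive, and $[y]\le[y']$ if $|y_m|\le y'_m$. It vanishes on null sequences and on the increments of bounded sequences, so shifting a bounded sequence does not change it. Since $s_m$ is nonincreasing, summation by parts shows that if $[y]<\delta$, then for some $A$,
$$\Big|\sum_{m=n}^{n'-1}s_my_m\Big|\le\delta\sum_{m=n}^{n'-1}s_m+As_n\log n\qquad\text{for all }2\le n<n'. \tag{6.4}$$

**Lemma 6.2.** (a) *If the $y_m$ are uniformly bounded and $\mathcal F_{m+N}$-measurable, then $[y_m-\mathrm E(y_m\mid\mathcal F_m)]=0$ almost surely.*

(b) *For the clipped algorithm, or under* (B1), *$[\mathbf 1\{V(X_m)>r\}]\le C/r$ almost surely, for each $r\ge1$.*

(c) *For the clipped algorithm, $[\epsilon]=0$ almost surely on $\{s_n\to0\}$.*

**Proof.** Suppose that the sum of a bounded sequence over $[n,n+T)$ exceeds $\delta T$ in norm with probability at most $Ce^{-T/C}$. Summing over $n$ and $T\ge2C\log n$, and bounding shorter sums trivially, we get $[\,\cdot\,]\le\delta$ almost surely. For (a), such a bound follows from Azuma's inequality on each residue class modulo $N$.

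For (b), put $U=V+r$ and $a=(1-\lambda)/2$. The drift inequality gives $P_uU\le U\exp(b/r-a\mathbf 1\{V>r\})$. Iterating, and using $U\ge r$,
$$\mathrm E\exp\Big(a\sum_{m=n}^{n+T-1}\mathbf 1\{V(X_m)>r\}\Big)\le Ce^{bT/r}.$$
The required bound follows with $\delta=2b/(ar)$.

For (c), put $g_u=\frac12\sum_{t<N}\bar P_u^t\xi$. This function is bounded and Lipschitz in $u$ in the supremum norm, and $g_u-P_ug_u=\xi-\bar P_u^N\xi$. Hence $\epsilon_m$ is the sum of four terms: a bounded martingale difference, the increment of a bounded sequence, a term $O(s_m)$, and
$$\bar P_{u_m}^N\xi(X_{m+1})-h(u_m).$$
The last term has norm at most $C\rho^Nr+2\cdot\mathbf 1\{V(X_{m+1})>r\}$. Thus $[\epsilon]\le C\rho^Nr+C/r$. Let $N\to\infty$, and then $r\to\infty$. ∎

### 6.2. Proof of Theorem 4.1

**Lemma 6.3.** *On any path with $|u_n|=O(\log n)$, every stage ends. Under* (A3), *also $s_n\log n\to0$ on such a path.*

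**Proof.** Suppose that $|u_m|\le A\log n$ whenever $m\le n$ and $n\ge2$. If $\kappa_j<m<\kappa_{j+1}$ and $m\le n$, then (6.2) fails at time $m$. Therefore
$$c_j\eta_j(m-\kappa_j)/d<\|u_m-u_{\kappa_j}\|_\infty\le2A\log n .$$
Put $k=a_n$ and sum over $j\le k$ to get $n\le(k+1)\{1+2dA\log n/(c_k\eta_k)\}$. For large $n$ it follows that $\sqrt n\le(k+1)/(c_k\eta_k)$. Hence $a_n\to\infty$, and
$$s_n\log n\le2\eta_k\log\frac{k+1}{c_k\eta_k},$$
which tends to zero under (A3). ∎

To prove the theorem, it suffices to work on $\{\sup_n|u_n|\le R\}$, where the algorithm agrees with its clipped version. There all stages end, $s_n\log n\to0$, and $[\epsilon]=0$.

If $\sum s_n<\infty$, then $u_n$ converges by (6.1). Suppose that $\sum s_n=\infty$, which is the case when $\sum\gamma_k=\infty$. By (6.4), for each $T$,
$$\sup\Big\{\Big|\sum_{m=n}^{n'-1}s_m\epsilon_m\Big|:\ \sum_{m=n}^{n'-1}s_m\le T+1\Big\}\to0\qquad\text{as }n\to\infty .$$
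By Gronwall's inequality, on these windows the iterates differ by $o(1)$ from the solution of $\dot u=h(u)$ started at $u_n$. Given $\delta>0$, choose $T$ such that all solutions started in the ball of radius $R$ have norm at most $\delta$ after time $T$. Every large $n'$ ends a window with $\sum s_m\in[T,T+1]$, so $\limsup|u_n|\le\delta$. Thus $u_n\to0$.

In both cases $u_n$ has a limit $u_\infty$, and Lemma 6.1 gives (iii). Finally, (6.2) gives
$$\Big\|\frac1{\kappa_k}\sum_{m\le\kappa_k}\xi(X_m)\Big\|_\infty\le\frac{\sum_{j<k}c_jL_j}{d\sum_{j<k}L_j}.$$
Letting $k\to\infty$ and applying (iii) to $\xi$, we obtain $\|h(u_\infty)\|_\infty\le c_\infty/d$. This proves (i), and it gives $u_\infty=0$ when $c_\infty=0$. ∎

### 6.3. Proof of Theorem 4.2

Let $G=\{u_n\to0\}$. On $G$, (6.1) forces $s_n\to0$. Hence all stages end and $\eta_k\to0$. For any $R>0$, a path in $G$ stays in the ball of radius $R$ from some $\kappa_k$ on. At that time the algorithm starts afresh with a shifted schedule, and the hypotheses in (i) and (ii) are invariant under shifts. By the strong Markov property, we may therefore work with the clipped algorithm, with $R$ and then $\eta_0$ as small as we wish.

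By (A4) and (A2) with $\alpha=0$, we may assume that $P_u(x,D)\ge p$ for all $u$ and $x\in D$, where $p\in(0,1)$. By Lemma 6.1, the visits to $D$ have frequency $\pi^*(D)$ on $G$.

**Parts (i) and (iii).** Let $\ell=\lfloor\log n/(2\log(1/p))\rfloor$. After time $n$, start trials at successive visits to $D$ that are at least $\ell$ steps apart. A trial succeeds if the next $\ell$ states are in $D$, which has conditional probability at least $n^{-1/2}$. The probability that the first $\lceil n^{3/4}\rceil$ trials all take place and fail is at most $\exp(-n^{1/4})$, which is summable. On $G$, for large $n$, these trials are completed before time $2n$.

So, almost surely on $G$, for all large $n$ the interval $[n,2n]$ contains $\ell$ consecutive steps that avoid one stratum. This proves (iii). During these steps the corresponding coordinate of $u$ decreases by at least $\ell\eta_{2n}/d$. Since $u_n\to0$, we must have $\eta_{2n}\log n\to0$, which proves (i).

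Part (ii) needs two lemmas. Write $Y_k=X_{\kappa_k}$, $\mathcal G_k=\mathcal F_{\kappa_k}$ and $\mathrm E_k=\mathrm E(\cdot\mid\mathcal G_k)$.

**Lemma 6.4.** *Let $c_\infty>0$. Consider the clipped algorithm with $R\le c_\infty/(2d)$ and $\eta_0$ small enough, or the ideal chain. There is $\lambda'<1$ such that, for $\alpha\in\{1/4,1/2,1\}$,*
$$\mathrm E_kL_k^2\le CV^{1/4}(Y_k),\qquad\mathrm E_kV^\alpha(Y_{k+1})\le\lambda'V^\alpha(Y_k)+C,\qquad\mathrm E_k\sum_{m=\kappa_k}^{\kappa_{k+1}}V^\alpha(X_m)\le CV^\alpha(Y_k).$$
*In particular, $\mathrm EV(Y_k)$ and $\mathrm EL_k^2$ are bounded in $k$.*

**Proof.** Shift time so that $\kappa_k=0$, and put $W=V^{1/24}$. Since $|h|\le c_\infty/(2d)$, the event $L_k>t$ implies $|\sum_{m<t}\epsilon_m|\ge c_\infty t/(2d)$. Apply (6.3) to $\xi\in L_W$, and put
$$M_t=\sum_{m<t}\Delta_m,\qquad M'_t=\sum_{m<t}\big(W(X_{m+1})-P_{u_m}W(X_m)\big).$$
The drift inequality gives $\sum_{m=1}^tW(X_m)\le C(t+W(X_0)+|M'_t|)$. For small $\eta_0$, the event $L_k>t$ thus implies
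$$t\le C\big(|M_t|+|M'_t|+W(X_0)+W(X_t)\big).$$
By Burkholder's inequality, the sixth conditional moment of the right side is at most $Ct^3V^{1/4}(Y_k)$. Hence $\Pr(L_k>t\mid\mathcal G_k)\le CV^{1/4}(Y_k)t^{-3}$, which gives the first bound. Optional stopping in the drift inequality gives
$$\mathrm E_k\Big[V^\alpha(Y_{k+1})+(1-\lambda^\alpha)\sum_{m=\kappa_k}^{\kappa_{k+1}-1}V^\alpha(X_m)\Big]\le V^\alpha(Y_k)+b^\alpha\mathrm E_kL_k .$$
The other two bounds follow, because $\mathrm E_kL_k\le CV^{1/8}(Y_k)$. ∎

**Lemma 6.5.** *Let $\delta_k$ be martingale differences for some filtration $(\mathcal G_k)$, with $\delta_k$ being $\mathcal G_{k+1}$-measurable, and let $G\in\mathcal G_\infty$. Let $q_k>0$ and $y_k$ be $\mathcal G_k$-measurable, with $\sup_k\mathrm E(q_k^{-2}\sum_{j\ge k}|\delta_j|^2)<\infty$. If $q_k^{-1}\sum_{j\ge k}\delta_j-y_k\to0$ in probability on $G$, then $q_k^{-2}\sum_{j\ge k}|\delta_j|^2\to0$ in probability on $G$.*

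**Proof.** Choose $G_k\in\mathcal G_k$ with $\Pr(G\triangle G_k)\to0$, and put $Z_k=\mathbf 1_{G_k}q_k^{-1}\sum_{j\ge k}\delta_j$. These variables are bounded in $L^2$ and centered given $\mathcal G_k$. With the bounded Lipschitz map $\phi(z)=z/(1+|z|)$, the Cauchy-Schwarz inequality gives
$$\mathrm E\langle Z_k,\phi(Z_k)\rangle=\mathrm E\langle Z_k,\phi(Z_k)-\phi(y_k\mathbf 1_{G_k})\rangle\to0 .$$
So $Z_k\to0$ in probability, and hence in $L^{3/2}$. By Burkholder's inequality, its square function also tends to zero in $L^{3/2}$. ∎

**Part (ii).** Suppose that $\Pr(G)>0$, and take $R$ and $\eta_0$ small enough for Lemma 6.4. Put
$$q_k^2=\sum_{j\ge k}\eta_j^2,\qquad Z_k=\sum_{m=\kappa_k}^{\kappa_{k+1}-1}\epsilon_m,\qquad N_k=\sum_{j\ge k}\eta_jZ_j .$$

*Step 1: bounds on the remaining noise.* Apply (6.3) to $\xi\in L_{V^{1/4}}$ and use Lemma 6.4. We get
$$Z_k=\Gamma_k+\psi_{\kappa_k}-\psi_{\kappa_{k+1}}+\bar r_k,$$
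where $\bar r_k$ is $\mathcal G_k$-measurable with $|\bar r_k|\le C\eta_kV^{1/4}(Y_k)$, and $\mathrm E_k\Gamma_k=0$. Since $|Z_k|\le2L_k$, the $\Gamma_k$ are bounded in $L^2$. Summation by parts gives
$$N_k=\sum_{j\ge k}\eta_j\Gamma_j+\eta_k\psi_{\kappa_k}-\sum_{j\ge k}(\eta_j-\eta_{j+1})\psi_{\kappa_{j+1}}+\sum_{j\ge k}\eta_j\bar r_j .$$
We use Doob's inequality, the bound $\sum_{j\ge k}\eta_j^2\le C\eta_k$, and the bound $\sup_{j\ge k}\eta_j^2|\psi_{\kappa_j}|^2\le\sum_{j\ge k}\eta_j^2|\psi_{\kappa_j}|^2$. They yield
$$\mathrm E\sup_{j\ge k}|N_j|^2\le Cq_k^2,\qquad|\mathrm E_kN_k|\le C\eta_kV^{1/4}(Y_k). \tag{6.5}$$

*Step 2: on $G$, the remaining noise is almost known in advance.* On $G$ we have $u_{\kappa_k}+H_k+N_k=0$, where $H_k=\sum_{m\ge\kappa_k}s_mh(u_m)$. Put $U_k=\sup_{j\ge k}|u_{\kappa_j}|$, which is finite on $G$. Since $|h(u)|\le|u|$,
$$\sup_{j\ge k}|H_j|\le U_k\sum_{j\ge k}\eta_jL_j+\sum_{j\ge k}\eta_j^2L_j^2 .$$
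The first sum tends to zero, and the second has expectation at most $Cq_k^2$. By (6.5), on $G$ we obtain first $U_k=O_P(q_k)$ and then $H_k=o_P(q_k)$.

The martingale $\mathrm E_kN_0$ has increments
$$\delta_k=\eta_kZ_k+\mathrm E_{k+1}N_{k+1}-\mathrm E_kN_k .$$
Its tail $\sum_{j\ge k}\delta_j=N_k-\mathrm E_kN_k$ has second moment at most $Cq_k^2$. On $G$, the tail equals $-u_{\kappa_k}-\mathrm E_kN_k+o_P(q_k)$. Lemma 6.5 therefore applies. With $\chi_j=\mathbf 1\{|\delta_j|\ge\eta_j\}$ and $x_j=\mathrm E(\chi_j\mathbf 1_G)$, bounded convergence gives
$$\sum_{j\ge k}\eta_j^2x_j=o(q_k^2). \tag{6.6}$$

*Step 3: long stages produce large increments.* The histogram of stage $k$ is not flat one step before the stage ends. Hence $|Z_k|\ge c_\infty L_k/(2d)-2$. By (6.5), there is a constant $C_1$ such that
$$\chi_k=0\quad\Longrightarrow\quad L_k\le C_1\big(V^{1/4}(Y_k)+V^{1/4}(Y_{k+1})\big). \tag{6.7}$$
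Take $A\ge\sup_DV$ and an integer $\ell>16C_1^2A^{1/2}$. Call a time $m$ *good* if $X_m,\dots,X_{m+2\ell}\in D$ and
$$V(X_t)\le A(1+|t-m|)^2\qquad\text{for all }t\ge0. \tag{6.8}$$

Let $m$ be good. Since $D$ misses a stratum, $[m,m+2\ell]$ contains at most one of the times $\kappa_j$. So there is a $k$ with $m+\ell\in[\kappa_k,\kappa_{k+1}]$ and $L_k\ge\ell$. By (6.8), the right side of (6.7) is at most $4C_1A^{1/4}L_k^{1/2}<L_k$. Thus $\chi_k=1$. Consequently, the number of good times before $n$ is at most $\sum_{k<n+\ell}\chi_k(L_k+1)$.

By Markov's inequality, (6.8) fails for some $t\le m$ with probability at most $C/A$. Given $\mathcal F_{m+2\ell}$ and $X_{m+2\ell}\in D$, it fails for some $t>m+2\ell$ with probability at most $C/A$. These constants do not depend on $\ell$. Approximating $G$ by $\mathcal F_m$-measurable events, we obtain, for large $A$,
$$\Pr(G,\ m\text{ good})\ge\tfrac12p^{2\ell}\big\{\Pr(G,\ X_m\in D)-C/A\big\}-o(1).$$
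The Cesàro limit of $\Pr(G,X_m\in D)$ is $\Pr(G)\pi^*(D)>0$. Fix $A$ large enough, and then fix $\ell$. For some $\beta>0$ and all large $n$,
$$\beta n\le\sum_{k<n+\ell}\mathrm E\big(\mathbf 1_G\chi_k(L_k+1)\big)\le C(n+\ell)^{1/2}\Big(\sum_{k<n+\ell}x_k\Big)^{1/2}.$$

*Step 4: contradiction.* By Step 3, the partial sums of $x_j-\beta'$ tend to $+\infty$ for some $\beta'>0$. Minimize these partial sums over $[k_0,\infty)$, with $k_0$ arbitrary. This gives infinitely many $k$ such that $\sum_{j=k}^{k'}(x_j-\beta')\ge0$ for all $k'\ge k$. For such $k$, summation by parts gives $\sum_{j\ge k}\eta_j^2x_j\ge\beta'q_k^2$. This contradicts (6.6). ∎

### 6.4. Proof of Theorem 4.3

Let $\tilde u_n$ be $\log\theta_n$ minus its mean. It differs from $u_n$ by a constant vector. Let $\mathrm{up}^t_m$ be the indicator that $\tilde u_m(I(X_{m+1}))-\tilde u_m(I(X_m))\ge t$. Let $\mathrm{down}^t_m$ be the indicator that this difference is at most $-t$. All bounds below on $[\,\cdot\,]$ are deterministic and hold almost surely.

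*Large descents are rare.* By (B2) and Lemma 6.2(a),(b), $[\mathrm{up}^{t'}]\to0$ as $t'\to\infty$. Cut time into blocks of $B$ steps, and let $t>(B+1)(t'+B\eta_0)$. Within a block, measure heights by the value of $\tilde u$ at its start.

Suppose that $\mathrm{up}^{t'}$ vanishes on the block. Then each step raises the height by less than $t'+B\eta_0$, while a step with $\mathrm{down}^t=1$ lowers it by more than $B(t'+B\eta_0)$. The stratum left at such a step is not visited again in the block, so there are at most $d$ such steps. It follows that
$$[\mathrm{down}^t]\le d/B+B\,[\mathrm{up}^{t'}].$$
Hence $[\mathrm{down}^t]\to0$ as $t\to\infty$.

*The heaviest stratum is rarely visited when the weights are far apart.* Choose $r$ with $[\mathbf 1\{V(X_m)>r\}]\le1/(4d)$. Take $N$ from (B3)(a), or $N=1$ under (B3)(b). Let $g_j(m)$ be the difference between the largest and the $j$th largest coordinates of $\tilde u_m$. We construct $1=K_1<\dots<K_d$ by induction. Let $T^j_m$ be the indicator that $X_m$ is in a heaviest stratum, $V(X_m)\le r$, $g_j(m)<K_j$ and $g_{j+1}(m)\ge K_{j+1}$.

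If $T^j_m=1$, the chain leaves the union of the $j$ strata that are heaviest at time $m$ within $N$ steps, with conditional probability at least some $\beta_j>0$ that does not depend on $K_{j+1}$. Under (b) this is immediate. Under (a), the kernels used up to the exit dominate $e^{-K_j-N\eta_0}M$, which gives the claim. The exit step has $\mathrm{down}^t=1$ for $t=K_{j+1}-K_j-N\eta_0$. By Lemma 6.2(a),
$$\beta_j[T^j]\le N\,[\mathrm{down}^t].$$
We can therefore choose $K_{j+1}$ so large that $[T^j]\le1/(4d^2)$.

Put $W_m=\max_i\tilde u_m(i)$. Let $T_m$ be the indicator that $W_m\ge K_d$ and $X_m$ is in a heaviest stratum. If $T_m=1$, then $g_1(m)=0$ and $g_d(m)\ge K_d$. So either $V(X_m)>r$ or some $T^j_m$ equals one. Hence $[T]\le1/(2d)$.

*Conclusion.* If $W_{m+1}\ge K_d$, then $W_{m+1}-W_m\le s_m(T_{m+1}-1/d)$. Given $n'>2$ with $W_{n'}\geq K_d$, let $n$ be the last time in $[2,n')$ with $W_n<K_d$, or $n=2$ if there is none. By (6.4) with $\delta=1/d$,
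$$W_{n'}\le\max(K_d,W_2)+A\max_{2\le n<n'}s_n\log n, \tag{6.9}$$
with $A$ almost surely finite. Since $\tilde u_n$ has mean zero, this gives $|u_n|=O(\log n)$. By Lemma 6.3, all stages end. Under (A3), the same lemma gives $s_n\log n\to0$, and then (6.9) shows that $u_n$ is bounded. ∎

### 6.5. Proof of Proposition 4.1

For the ideal chain, $(Y_k)$ is a Markov chain. Call its kernel $\hat P$, and put $l(x)=\mathrm E(L_0\mid X_0=x)$.

*A minorization for $\hat P$.* Fix $r\ge\max_i\sup_{D_i}V$. By (A1), there is $t_0$ such that every $D_i$ is reached from $\{V\le r\}$ within $t_0$ steps, with probability bounded below. Consider the following scenario. For $i=1,\dots,d$ in turn, the chain reaches $D_i$ within $t_0$ steps and then makes $\ell$ further steps in $D_i$. The last $\ell$ steps use the component $\beta\nu$ of $P^*$. For fixed $\ell$, the probability of the scenario is bounded below on $\{V\le r\}$.

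Before the last $\ell$ steps, stratum $d$ has received at most $dt_0$ visits. The stages completed by then have total length at most $d^2t_0/(1-c)$. If no stage ended during the last $\ell$ steps, the current histogram at the final step would be $(\ell,\dots,\ell)+O(1)$, uniformly in $\ell$. For large $\ell$ this histogram is flat, a contradiction. So a stage ends during those steps. The first time at which this happens is determined by the earlier path, and the state at that time has law $\nu$. Therefore, for some $\beta_1>0$,
$$\sum_{j=1}^{d(t_0+\ell)}\hat P^j(x,\cdot)\ge\beta_1\nu\qquad\text{whenever }V(x)\le r .$$

Thus $\hat P$ is irreducible, the sublevel sets of $V$ are petite, and $V^{1/4}$ satisfies a geometric drift inequality by Lemma 6.4. By Theorems 11.3.4, 14.3.7 and 17.4.2 of Meyn and Tweedie (2009), $\hat P$ then has a unique invariant law $\hat\pi$, which integrates $V^{1/4}$, and the Poisson equation of any function in $L_{V^{1/4}}$ has a solution in $L_{V^{1/4}}$. Put $\bar L=\hat\pi(l)\in[d,\infty)$, and let $\hat l-\hat P\hat l=l-\bar L$.

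*The strong law.* As in Section 6.3, we may consider the clipped algorithm under the conditions of Lemma 6.4. Put
$$\Xi_k=L_k-\bar L+\hat l(Y_{k+1})-\hat l(Y_k).$$
For the ideal chain, $\mathrm E_k\Xi_k=0$. For both processes, $\mathrm E_k\Xi_k^2\le CV^{1/2}(Y_k)$.

Couple stage $k$ of the algorithm, step by step, with an ideal stage started at $Y_k$. By (A2) with $\alpha=0$, they separate at step $t$ with probability at most $C(|u_{\kappa_k}|+t\eta_k)$. By Lemma 6.4, they separate before the stage ends with probability at most $C(|u_{\kappa_k}|+\eta_k)V^{1/4}(Y_k)$. The Cauchy-Schwarz inequality gives
$$|\mathrm E_k\Xi_k|\le C(|u_{\kappa_k}|+\eta_k)^{1/2}V^{1/2}(Y_k).$$
The averages of $V^{1/2}(Y_k)$ are almost surely bounded, by Lemma 6.4 and the argument of Lemma 6.1. On $\{u_n\to0\}$, the martingale strong law thus gives $k^{-1}\sum_{j<k}\Xi_j\to0$. Also $\hat l(Y_k)/k\to0$. Hence $\kappa_k/k\to\bar L$. The same argument applies to the ideal chain.

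*Small tolerances.* Consider the stationary ideal chain. We first note that $\Sigma\ne0$. Otherwise $\Delta_m=0$ in (6.3) for $f=\xi$, and so $\sum_{m=1}^t\xi(X_m)=\psi_0-\psi_t$ almost surely. On the event that $X_0,\dots,X_t\in D_1$, which has positive probability, the right side is bounded uniformly in $t$ and the left side is not.

By the central limit theorem, $p_t=\Pr(\sum_{m=1}^t\xi(X_m)=0)\to0$. Let $c<1/T$, and let $N$ be the number of stage ends in a window of $T$ consecutive times. The sum of $\xi$ between two of these ends has supremum norm less than $1/d$. It is therefore zero, because $d\xi$ has integer entries. Hence $\mathrm EN^2\le T+2T\sum_{t\le T}p_t$. Averaging over windows,
$$\frac1{\bar L(c)}\le\Big(\frac1T+\frac2T\sum_{t\le T}p_t\Big)^{1/2},$$
and the right side tends to zero as $T\to\infty$. ∎

### 6.6. Proof of Theorem 4.4

By Theorem 4.1 and Proposition 4.1, almost surely $u_n\to0$ and $ns_n\to d\mu$. The events $\{\sup_n|u_n|\le R\}$ increase to an almost sure event, so the estimates for the clipped algorithm are available.

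*Partial sums.* Apply (6.3) to $F=(\xi,f-f_0)$, with $0<\alpha<1/2$. By Lemma 6.1 and $s_n=O(1/n)$,
$$\sum_{m<n}\big(F(X_{m+1})-\pi_{u_m}(F)\big)=\sum_{m<n}\Delta_m+o(\sqrt n)\qquad\text{almost surely}. \tag{6.10}$$
The conditional covariance of $\Delta_m$ is a function of $(u_m,X_m)$ that is Lipschitz in $u_m$ with values in $L_{V^{2\alpha}}$. By Lemma 6.1, its averages converge to the asymptotic covariance of $F$ along the ideal chain. Moments of order $1/\alpha>2$ give the Lindeberg condition. By the martingale functional central limit theorem, the partial sum process in (6.10), divided by $\sqrt n$, converges to a Brownian motion $(B,B')$ with that covariance. Here $B$ corresponds to $\xi$ and has covariance $\Sigma$.

From now on, $\Delta_m$ refers to $\xi$ only. Let $S_n^*=\max_{t\le n}|\sum_{m<t}\epsilon_m|$. By (6.10), $S_n^*\le M_n^*+O(\sqrt n)$, where $M_n^*$ is the running maximum of the norm of the martingale. After clipping, $\mathrm E(M_n^*)^2\le Cn$. In particular, $S_n^*=O(n^{1/2+\delta})$ almost surely for each $\delta>0$.

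We use the following consequence of summation by parts. Suppose that on $[n,2n)$ the sequence $b_m$ is a product of at most three nonnegative monotone sequences, whose maxima have product $\bar b$. Then its total variation there is at most $3\bar b$, and
$$\max_{n\le n'<2n}\Big|\sum_{m=n}^{n'}b_m\epsilon_m\Big|\le C\bar b\,S^*_{2n}. \tag{6.11}$$

*Linearization.* Put $\Pi_n=\exp(-\sum_{m<n}s_m/d)$ and $w_m=s_m/\Pi_{m+1}$. These sequences are almost surely regularly varying, with indices $-\mu$ and $\mu-1$. We use Karamata's theorem and Potter's bounds for them (Bingham, Goldie and Teugels (1987)). By (6.1),
$$\frac{u_n}{\Pi_n}=u_0+\sum_{m<n}w_m(\epsilon_m+z_m),\qquad|z_m|\le C|u_m|(|u_m|+s_m). \tag{6.12}$$

Fix $0<\beta<\min(\mu,1/2)$. Applying (6.11) on dyadic blocks gives $\Pi_n\sum_{m<n}w_m\epsilon_m=O(n^{-\beta})$. Since $z_m=o(|u_m|)$, Karamata's theorem then gives
$$n^\beta|u_n|\le O(1)+o(1)\max_{m\le n}m^\beta|u_m| .$$
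Hence, almost surely,
$$u_n=O(n^{-\beta}),\qquad z_n=O(n^{-2\beta}). \tag{6.13}$$

*Proof of* (ii). Take $\beta>1/4$ in (6.13). The contributions of $u_0$ and of the $z_m$ to $u_n$ are then $o(n^{-1/2})$. Moreover, $\sum_{m<n}h(u_m)=-d^{-1}\sum_{m<n}u_m+o(\sqrt n)$. Therefore
$$\sqrt n\,u_n=\frac1{\sqrt n}\sum_{m<n}b_{n,m}\epsilon_m+o(1),\qquad\frac1{\sqrt n}\sum_{m\le n}\xi(X_m)=\frac1{\sqrt n}\sum_{m<n}b'_{n,m}\epsilon_m+o(1),$$
where $b_{n,m}=n\Pi_nw_m$ and $b'_{n,m}=1-d^{-1}w_m\sum_{m<t<n}\Pi_t$. For $m=\lfloor nv\rfloor$, these weights converge almost surely, locally uniformly in $v\in(0,1]$, to
$$b(v)=d\mu\,v^{\mu-1},\qquad b'(v)=1-\mu v^{\mu-1}\int_v^1t^{-\mu}dt .$$

Fix $\mu'\in(1/2,\min(\mu,1))$. By Potter's bounds, on $2^{-j-1}n\le m<2^{-j}n$ both weights have supremum and total variation at most $A2^{j(1-\mu')}$, with $A$ almost surely finite. The terms with $m=0$ are negligible. The other terms with $m<2^{-j_0}n$ contribute at most
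$$CA\sum_{j\ge j_0}2^{j(1-\mu')}\,S^*_{2^{-j}n}/\sqrt n .$$
By the bound on $S^*$ and since $\mu'>1/2$, this tends to zero in probability as $j_0\to\infty$, uniformly in $n$.

On the remaining range, the weights converge uniformly and have bounded total variation, and the partial sum process has a continuous limit. After summation by parts, the two sums therefore converge to $\int_0^1b\,dB$ and $\int_0^1b'\,dB$, jointly with $B'$. Direct integration gives
$$\int_0^1b^2=\frac{d^2\mu^2}{2\mu-1},\qquad\int_0^1b'=0,\qquad\int_0^1(b')^2=\frac1{2\mu-1}.$$

The derivative of $u\mapsto\theta$ at $0$ is $J$, which gives the first limit. For the second, note that $\pi_u(f-f_0)=0$ for all $u$, and that $f_0-\pi^*(f)=\sum_i\pi_i(f)\xi_i$. Since $\int b'=0$, the variable $\int b'\,dB$ is uncorrelated with $B'(1)$. The two variances therefore add.

*Proof of* (i). Take $\beta>\mu/2$ in (6.13). By (6.11) and $\mu<1/2$, the series in (6.12) converges. So $u_n/\Pi_n$ has a finite limit $\Upsilon$. As $\Pi_n=n^{-\mu+o(1)}$, it remains to show that $G=\{\Upsilon=0\}$ is null.

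On $G$ we have
$$u_n=-\Pi_n\sum_{m\ge n}w_m(\epsilon_m+z_m).$$
This identity improves a bound $u_n=O(n^{-\beta})$, with $2\beta>\mu$, to the same bound with any exponent smaller than $\min(2\beta,1/2)$. After finitely many improvements, $z_n=O(n^{-3/4})$ on $G$. Put $q_n=\sqrt n\,w_n$. By (6.10), the partial sums of $\epsilon_m-\Delta_m$ are $o(\sqrt n)$. Summation by parts on dyadic blocks then yields
$$\sum_{m\ge n}w_m\Delta_m=-u_n/\Pi_n+o(q_n)\qquad\text{on }G .$$

Fix $\mu'\in(\mu,1/2)$. Let $\zeta$ be the first $m\ge n_1$ at which $|u_m|>1$ or $ms_m/d\notin[\mu/2,\mu']$. Then $\Pr(\zeta=\infty)\to1$ as $n_1\to\infty$. For $n_1\le n\le m<\zeta$, we have $w_m/w_n\le C(m/n)^{\mu'-1}$. Also $\sup_{m\ge n_1}\mathrm E(|\Delta_m|^2\mathbf 1\{m<\zeta\})<\infty$, by the drift inequality.

Lemma 6.5 therefore applies to $\delta_m=w_m\Delta_m\mathbf 1\{m<\zeta\}$, $m\ge n_1$, with the filtration $(\mathcal F_m)$. It shows that
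$$\frac1n\sum_{n\le m<2n}|\Delta_m|^2\to0\qquad\text{in probability on }G\cap\{\zeta=\infty\}.$$
But this average converges almost surely to $\operatorname{tr}\Sigma$, by Chow's strong law and the convergence of the conditional covariances. We showed in Section 6.5 that $\operatorname{tr}\Sigma>0$. Hence $\Pr(G,\zeta=\infty)=0$, and letting $n_1\to\infty$ gives $\Pr(G)=0$. ∎

## References

Andrieu, C. and Moulines, É. (2006). On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* **16**, 1462-1505.

Atchadé, Y. F. and Liu, J. S. (2010). The Wang-Landau algorithm in general state spaces: applications and convergence analysis. *Statist. Sinica* **20**, 209-233.

Belardinelli, R. E. and Pereyra, V. D. (2007). Wang-Landau algorithm: a theoretical analysis of the saturation of the error. *J. Chem. Phys.* **127**, 184105.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1-68. Springer, Berlin.

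Berg, B. A. and Neuhaus, T. (1992). Multicanonical ensemble: a new approach to simulate first-order phase transitions. *Phys. Rev. Lett.* **68**, 9-12.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* **23**, 103-111.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T. and Stoltz, G. (2015). Convergence of the Wang-Landau algorithm. *Math. Comp.* **84**, 2297-2327.

Fort, G., Jourdain, B., Lelièvre, T. and Stoltz, G. (2017). Self-healing umbrella sampling: convergence and efficiency. *Stat. Comput.* **27**, 147-168.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109-117. Birkhäuser, Basel.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

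Jacob, P. E. and Ryder, R. J. (2014). The Wang-Landau algorithm reaches the flat histogram criterion in finite time. *Ann. Appl. Probab.* **24**, 34-53.

Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

Liang, F., Liu, C. and Carroll, R. J. (2007). Stochastic approximation in Monte Carlo computation. *J. Amer. Statist. Assoc.* **102**, 305-320.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*. 2nd edition. Cambridge University Press.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* **18**, 698-712.

Wang, F. and Landau, D. P. (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* **86**, 2050-2053.

Yan, Q. and de Pablo, J. J. (2003). Fast calculation of the density of states of a fluid by Monte Carlo simulations. *Phys. Rev. Lett.* **90**, 035701.

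Zhou, C. and Bhatt, R. N. (2005). Understanding and improving the Wang-Landau algorithm. *Phys. Rev. E* **72**, 025701(R).
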